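\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rk}{\mathrm{R}_k}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\B}{\mathcal B}
\newcommand{\dX}{d_{\mathcal X}}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{Sharp Smoothness of Robust Action Values\\ under Transport and Divergence Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

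\begin{abstract}
In an ordinary Markov decision process, action values are as smooth as the
reward and the transition density. We determine how much of this smoothness
survives when the transition law is uncertain. The states and actions range over
cubes, and the nominal density is smooth and bounded away from zero. Under
$1$-Wasserstein uncertainty, action values are Lipschitz and in general no
better. Under every $f$-divergence they have a Lipschitz gradient, which is sharp
for total variation and Pearson chi-square uncertainty. Kullback--Leibler
uncertainty is exceptional: the action value of a smooth policy keeps all the
smoothness of the model, with no lower bound on the dual temperature, although the
optimal action value need not be $C^2$. R\'enyi balls of order $k$ connect these
cases, with critical exponent $\max\{2,k/(k-1)\}$. Each positive result comes with
a Bellman-complete H\"older ball. For the four standard sets, we also find the
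metric entropy of the class of robust Bellman images up to logarithms. This
improves the rate of a minimax critic without any smoothness assumption on value
functions.
\end{abstract}

\section{Introduction}\label{sec:intro}
Value-based reinforcement learning (RL) on continuous spaces relies on a simple
fact. The Bellman operator integrates the next value against the transition
density. If the reward and the density have $\alpha$ derivatives in the current
state--action pair, then so does every Bellman image, however rough the next value
is. A H\"older ball is therefore mapped into itself. This property, Bellman
completeness, allows action values to be fitted at nonparametric regression rates
\citep{Fan2020}. A robust Markov decision process (MDP) replaces the integral by
its worst case over a set of transition laws \citep{Iyengar2005,Nilim2005}. The
argument then breaks down, because the worst case is a maximum over a dual
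parameter, and the maximizer can jump or degenerate.

Recent analyses either stop at one derivative or assume the rest.
\citet{Huang2026} study an actor--critic method under Wasserstein, total variation
(TV), Kullback--Leibler (KL), and Pearson $\chi^2$ uncertainty. Their nominal
density has at least four derivatives in the $d$-dimensional state--action pair,
and their updated policies are infinitely smooth. They prove that robust Bellman
images are Lipschitz. As a result, the critic term in their squared Bellman
residual is $n^{-2/(d+2)}$, whatever the smoothness of the model.
\citet{Cheng2026} obtain smoothness-dependent rates by postulating that the robust
optimal action value is as smooth as the density.

In this work, we ask how many derivatives each uncertainty set lets through. The
answer depends on the set. It does not depend on the dimension, the discount
factor, or the radius, as long as the radius is nontrivial.
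Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Uncertainty set & $Q^\pi$, smooth policy & $Q^\star$ & Entropy index $\alpha_D$\\
\hline
Wasserstein $W_1$ & $1$ & $1$ & $\min\{\alpha,2d\}$\\
Total variation & $2$ & $2$ & $\min\{\alpha,2d\}$\\
Pearson $\chi^2$ & $2$ & $2$ & $\min\{\alpha,3d\}$\\
R\'enyi of order $k>1$ & $\max\{2,k/(k-1)\}$ & $2$ & not considered\\
Kullback--Leibler & $\infty$ & $2$ & $\alpha$\\
\hline
\end{tabular}
\caption{The middle columns give the supremum of the H\"older exponents guaranteed
by an infinitely smooth model. For $\alpha$-smooth densities, the Bellman images
have metric entropy $\epsilon^{-d/\alpha_D}$ up to logarithms.}
\label{tab}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove the smoothness exponents in Table~\ref{tab}, together with Bellman
completeness of the corresponding H\"older balls and matching $C^\infty$
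counterexamples. The Lipschitz-gradient bound is uniform over all $f$-divergences
and all radii. The KL and R\'enyi results need no nondegeneracy condition on the
dual problem. Their main ingredient is that smoothness of the next value forces a
lower bound on the curvature of the dual.
\item We determine the metric entropy of the robust Bellman images for the four
standard sets. It is much smaller than their H\"older regularity suggests. Under
the assumptions of \citet{Huang2026}, a change of critic class then improves the
critic term from $n^{-2/(d+2)}$ to $n^{-2\alpha_D/(2\alpha_D+d)}$, with
$\alpha_D\geq4$.
\end{itemize}

\subsection{Related work}
\paragraph{Robust learning.}
Besides the Lipschitz bound of \citet[Lemma~B.3]{Huang2026}, the closest
regularity result is that of \citet{WangBlanchet2026}. They show that Wasserstein
uncertainty yields Lipschitz values under weak conditions on the dynamics. Our
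$W_1$ example shows that this order cannot be raised even for smooth models.
\citet[Assumption~4.2]{Cheng2026} assume H\"older smoothness of $Q^\star$, and for
KL they also assume that the dual maximizer is bounded away from zero. For their
three divergence sets and a smooth reward, we show that the first assumption is
automatic up to order two. Above that order, it does not follow from smoothness of
the model. We know of no earlier result that derives more than one derivative for
these robust action values from the model alone.

\paragraph{Value estimation.}
The difference-of-squares critic goes back to \citet{Antos2008}. We use the robust
form and the oracle argument of \citet{Huang2026}, and change only the function
class. For non-robust operators, H\"older completeness is discussed by
\citet{Fan2020}, and \citet{Qi2026} studies smoothing by diffusion dynamics. Our
entropy bounds use the multiscale counting of \citet{Kolmogorov1959} and
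\citet{Birman1967}.

\paragraph{Risk functionals.}
The worst case over a divergence ball is, up to sign, a law-invariant coherent
risk measure \citep{Shapiro2017}. For KL it is the entropic value-at-risk
\citep{AhmadiJavid2012}. We use the representations of \citet{Kusuoka2001} and
\citet{Rockafellar2000}. \citet{Kratschmer2015} prove first-order differentiability
of such functionals in the distribution, and \citet{Bartl2021} expand Wasserstein
problems in the radius. We need derivatives of higher order in the center of the
ball, with bounds that are uniform enough to be iterated.

\subsection{Paper organization}
Section~\ref{sec:prelim} fixes the model and recalls the duals.
Section~\ref{sec:method} defines the critic and its function classes.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion}
lists what remains open. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
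\subsection{Notation}
Let $\X=[0,1]^{\dX}$, $\mathcal A=[0,1]^{d_{\mathcal A}}$,
$\Z=\X\times\mathcal A$, and $d=\dX+d_{\mathcal A}$, with
$\dX,d_{\mathcal A}\geq1$. The reward $r:\Z\to[0,\bar r]$ is continuous and known,
$\gamma\in(0,1)$, and $B=\bar r/(1-\gamma)$. We write $|\cdot|$ for the Euclidean
norm and for the Lebesgue measure of a set. An integral with no stated measure is a
Lebesgue integral, over $\X$ unless indicated. Constants $c,C>0$ may change between
occurrences, and $\tO$ hides logarithmic factors. The supremum-norm covering number
of a class $\mathcal F$ is $\mathcal N(\epsilon,\mathcal F)$.

\paragraph{H\"older classes.}
For $\beta=\ell+\vartheta$ with $\ell\in\mathbb N_0$ and $\vartheta\in(0,1]$, put
\[
[g]_\beta=\sup_{u\neq u'}\frac{|\nabla^\ell g(u)-\nabla^\ell g(u')|}{|u-u'|^\vartheta},
\qquad
\|g\|_{H^\beta}=\max_{j\leq\ell}\|\nabla^jg\|_\infty+[g]_\beta .
\]
Thus $H^1$ consists of the Lipschitz functions, and $H^2=C^{1,1}$ consists of the
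functions with a Lipschitz gradient.

\subsection{Robust MDP}
The nominal next-state law at $z=(x,a)$ has density $p_z$. Given an uncertainty
type $D$ and a radius $\rho>0$, define for $v\in C(\X)$
\[
F_v(z)=\inf_{\nu\in\mathcal U_D(p_z;\rho)}\int v\,d\nu .
\]
Then $\|F_v-F_{v'}\|_\infty\leq\|v-v'\|_\infty$, and $F_{cv+c'}=cF_v+c'$ for
$c\geq0$ and $c'\in\mathbb R$.

\paragraph{Uncertainty sets.}
For $D=W_1$, the set consists of the laws on $\X$ within $1$-Wasserstein distance
$\rho$ of the center, with Euclidean cost. For a convex
$f:[0,\infty)\to(-\infty,\infty]$ with $f(1)=0$, the $f$-divergence ball around $p$
consists of the densities $wp$ with $\int f(w)p\leq\rho$. The choices $|w-1|/2$,
$w\log w$, and $w^k-1$ with $k>1$ give TV, KL, and the R\'enyi ball $\Rk$.
In particular, $\mathrm R_2=\chi^2$. Allowing singular laws in the TV ball does not
change $F_v$, because smoothing the singular part does not increase the distance.
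A radius $\rho>0$ is \emph{nontrivial} unless $D=\TV$ and $\rho\geq1$, or $D=W_1$
and $\rho\geq\sqrt{\dX}$. In those two cases the ball contains every law.

The next lemma is Lemma~2.1 of \citet{Huang2026}, which builds on
\citet{Gao2023}. The case $k\neq2$ is Lemma~1 of \citet{Duchi2021}.

\begin{lemma}[Known duals]\label{lem:duals}
Let $v\in C(\X;[0,B])$, $v^u(y)=\min_{y'\in\X}[v(y')+u|y-y'|]$, and $q=k/(k-1)$.
Then
\[
F_v(z)=
\begin{cases}
\max_{0\leq u\leq B/\rho}\bigl[\int v^up_z-u\rho\bigr],&D=W_1,\\[2pt]
\rho\min v+\max_{u\in\mathbb R}\bigl[(1-\rho)u-\int(u-v)_+p_z\bigr],&D=\TV,\ \rho\leq1,\\[2pt]
\sup_{u\in\mathbb R}\bigl[u-(1+\rho)^{1/k}\bigl(\int(u-v)_+^qp_z\bigr)^{1/q}\bigr],&D=\Rk,\\[2pt]
\sup_{\eta>0}\bigl[-\eta\log\int e^{-v/\eta}p_z-\eta\rho\bigr],&D=\KL.
\end{cases}
\]
A maximizer exists in $[0,B]$ for TV and in $[0,2B(1+\rho)/\rho]$ for $\chi^2$.
\end{lemma}

\paragraph{Robust Bellman equations.}
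For a weakly continuous policy $\pi$ and $Q\in C(\Z;[0,B])$, write
$(\pi Q)(x)=\int Q(x,a)\pi(da\mid x)$, and set
\[
\B^\pi Q=r+\gamma F_{\pi Q},\qquad
\B^\star Q=r+\gamma F_{\max_aQ(\cdot,a)} .
\]
Under Assumption~\ref{ass:kernel} below, $F_v$ is continuous by
Lemmas~\ref{lem:duals} and~\ref{lem:second}. Both operators are therefore
$\gamma$-contractions of $C(\Z;[0,B])$. Their fixed points are the robust action
values $Q^\pi$ and $Q^\star$.

\section{Methodology}\label{sec:method}
This section describes the critic that motivates the regularity question, and two
candidate function classes for it.

\paragraph{Minimax Bellman estimation.}
Let $\B$ be $\B^\pi$ or $\B^\star$. Take i.i.d.\ pairs $(Z_i,Y_i)$, $i\leq n$, where
$Z_i\sim\mu$ and $Y_i(Q)\in[0,B]$ is a target for $(\B Q)(Z_i)$. Following
\citet{Huang2026}, let
\begin{equation}\label{eq:critic}
\widehat Q\in\operatorname*{arg\,min}_{Q\in\mathcal Q}\max_{O\in\mathcal Q}
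\frac1n\sum_{i=1}^n\Bigl[\bigl(Q(Z_i)-Y_i(Q)\bigr)^2-\bigl(O(Z_i)-Y_i(Q)\bigr)^2\Bigr].
\end{equation}
Errors from model estimation and numerical integration enter through the target
bias
\[
\mathrm{Bias}=\sup_{Q\in\mathcal Q}
\bigl\|\mathbb E[Y_1(Q)\mid Z_1=\cdot\,]-\B Q\bigr\|_{L^2(\mu)} .
\]

\paragraph{Critic classes.}
The criterion needs a small class $\mathcal Q$ that approximately contains its own
image under $\B$. The standard candidate is a H\"older ball
\[
\mathcal H(\sigma,M)=\{Q:\ 0\leq Q\leq B,\ \|Q\|_{H^\sigma}\leq M\}.
\]
A second candidate is $r+\gamma\mathcal F_D$, where
\[
\mathcal F_D=\{F_v:\ v\in C(\X;[0,B]),\ (p_z)\text{ satisfies Assumption~\ref{ass:kernel}}\}.
\]
It is complete by construction and does not depend on the unknown kernel. We
determine when the first class is complete, and how large the second one is.

\section{Theoretical guarantees}\label{sec:theory}
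We first bound the smoothness gained in one robust update. We then pass to the
fixed points, show that the exponents are sharp, and turn to entropy and
estimation.

\begin{assumption}[Transition regularity]\label{ass:kernel}
For fixed $\alpha\geq2$ and $p_-,p_+,\Sigma>0$, we have $p_-\leq p_z(y)\leq p_+$
and $\|z\mapsto p_z(y)\|_{H^\alpha}\leq\Sigma$ for every $y\in\X$.
\end{assumption}

\begin{assumption}[Reward and policy regularity]\label{ass:policy}
The reward belongs to $H^\alpha$, and $\pi$ has a density with
$\sup_a\|\pi(a\mid\cdot)\|_{H^\alpha}<\infty$.
\end{assumption}

\begin{remark}
No smoothness in the next state $y$ is required. Assumption~4.1 of
\citet{Huang2026} implies our Assumption~\ref{ass:kernel} with $\alpha\geq4$. Their
Gaussian-smoothed actors satisfy the policy condition for every $\alpha$.
\end{remark}

\begin{lemma}[Two derivatives for every divergence]\label{lem:second}
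Under Assumption~\ref{ass:kernel}, every $f$-divergence ball satisfies
\[
\|F_v\|_{H^1}\leq C\|v\|_\infty,\qquad \|F_v\|_{H^2}\leq C\|v\|_{H^1},
\]
where $C$ does not depend on $f$, $\rho$, or $v$.
\end{lemma}

\begin{lemma}[Higher derivatives]\label{lem:higher}
Suppose Assumption~\ref{ass:kernel} holds. Let either $D=\Rk$ with $1<k<2$ and
$q=k/(k-1)$, or $D=\KL$ with any finite $q>2$. For $2<\sigma\leq\min\{\alpha,q\}$,
\[
\|F_v\|_{H^\sigma}\leq C\|v\|_{H^\beta},\qquad
\beta=\sigma-1+\frac{\sigma-2}{q-2}.
\]
The constant depends only on $D,\rho,q,\sigma$, the dimensions, and the constants
in Assumption~\ref{ass:kernel}.
\end{lemma}

\begin{remark}\label{rem:gain}
Since $q$ is arbitrary for KL, one KL update gains almost a full derivative, up to
order $\alpha$. It cannot gain more: \eqref{eq:plateau} gives $v\in H^\beta$ with
$F_v\notin H^\sigma$ for every $\sigma>\beta+1$. The difficulty in
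Lemma~\ref{lem:higher} is that the dual temperature $\eta$ and the normalized dual
curvature $\kappa$ can both tend to zero. We show that $\kappa\gtrsim\eta^{1/\beta}$.
The factor $\eta$ in front of the dual then offsets the negative powers of $\kappa$
produced by implicit differentiation. The two lemmas are proved in
Appendices~\ref{app:second} and~\ref{app:higher}.
\end{remark}

\begin{theorem}[Smoothness and Bellman completeness]\label{thm:smooth}
Suppose Assumptions~\ref{ass:kernel} and~\ref{ass:policy} hold, and consider one of
the following cases.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $D=W_1$, $\B\in\{\B^\pi,\B^\star\}$, and $\sigma=1$.
\item $D$ is any $f$-divergence, $\B\in\{\B^\pi,\B^\star\}$, and $\sigma=2$.
\item $D=\Rk$ with $1<k<2$, $\B=\B^\pi$, $2\leq\sigma\leq\alpha$, and $\sigma<k/(k-1)$.
\item $D=\KL$, $\B=\B^\pi$, and $\sigma=\alpha$.
\end{enumerate}
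For every $M\geq C(\|r\|_{H^\sigma}+B)$, the operator $\B$ maps
$\mathcal H(\sigma,M)$ into itself, and its fixed point lies in this ball. The
constant $C$ is independent of $\gamma$. In \textup{(ii)} it is also independent of
$f$ and $\rho$.
\end{theorem}

Case (i) is due to \citet{Huang2026} and is included for comparison. The next
theorem shows that no additional smoothness of the model raises these exponents.

\begin{theorem}[Sharpness]\label{thm:sharp}
Fix the dimensions, $\gamma$, and a nontrivial radius, and let $\pi$ be the uniform
policy. In each case below, the stated conclusion holds for some nonnegative
$C^\infty$ reward and some positive transition density that is $C^\infty$ in
$(y,z)$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item $D=W_1$. Neither $Q^\pi$ nor $Q^\star$ is $C^1$.
\item $D=\TV$, or $D=\Rk$ with $k\geq2$. Neither $Q^\pi$ nor $Q^\star$ is $C^2$.
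\item $D=\Rk$ with $1<k<2$. For every $\sigma>k/(k-1)$, $Q^\pi\notin H^\sigma$.
\item $D=\KL$, or $D=\Rk$ with $k>1$. The function $Q^\star$ is not $C^2$.
\end{enumerate}
\end{theorem}

These singularities rule out completeness of smoother H\"older balls. They all come
from a single scalar maximization, however, so they are cheap to describe.

\begin{theorem}[Entropy of the Bellman images]\label{thm:entropy}
Fix $D\in\{W_1,\TV,\chi^2,\KL\}$ and a nontrivial radius. Put
\[
\alpha_{W_1}=\alpha_{\TV}=\min\{\alpha,2d\},\qquad
\alpha_{\chi^2}=\min\{\alpha,3d\},\qquad \alpha_{\KL}=\alpha .
\]
As $\epsilon\downarrow0$,
$\log\mathcal N(\epsilon,\mathcal F_D)=\tO(\epsilon^{-d/\alpha_D})$. If the fixed
constants $1/p_-$, $p_+$, and $\Sigma$ are large enough, then also
$\log\mathcal N(\epsilon,\mathcal F_D)\gtrsim\epsilon^{-d/\alpha_D}$.
\end{theorem}

\begin{corollary}[A faster critic]\label{cor:critic}
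Suppose Assumption~\ref{ass:kernel} holds, with $D$ and $\rho$ as in
Theorem~\ref{thm:entropy}. Let $\mathcal Q$ be a minimal internal $\epsilon$-net of
$r+\gamma\mathcal F_D$, where $\epsilon=n^{-\alpha_D/(2\alpha_D+d)}$. For
$\B=\B^\star$, and for $\B=\B^\pi$ with any weakly continuous $\pi$, the critic
\eqref{eq:critic} satisfies
\[
\mathbb E\|\widehat Q-\B\widehat Q\|_{L^2(\mu)}^2
\leq\tO\bigl(n^{-2\alpha_D/(2\alpha_D+d)}\bigr)+C\,\mathrm{Bias}^2 .
\]
\end{corollary}

\begin{remark}
Lemma~B.5 of \citet{Huang2026} has the same form, with first term
$\tO(n^{-2/(d+2)})$. Under their assumptions $\alpha_D\geq4$, so ours is
$\tO(n^{-8/(d+8)})$ or better. For $\alpha\geq3d$, the exponent is $4/5$ for $W_1$
and TV and $6/7$ for $\chi^2$, in every dimension. For KL it is the usual regression
exponent, even though $Q^\star$ may fail to be $C^2$. The corollary does not reduce
the target bias, and we make no claim that its finite class can be searched
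efficiently. Theorems~\ref{thm:smooth} and~\ref{thm:sharp} are proved in
Appendix~\ref{app:main}, and the last two results in Appendix~\ref{app:entropy}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The uncertainty set decides how much smoothness a robust action value inherits.
Among the four standard sets, only KL passes on all of it, and only in policy
evaluation. Every divergence passes on two derivatives, and $W_1$ passes on one.
Critics that exploit the scalar dual can converge faster than these exponents
suggest. We have not settled whether $Q^\pi$ always attains the endpoint
$\sigma=k/(k-1)$ when $1<k<2$. Densities that may vanish, and efficient critics with
the rate of Corollary~\ref{cor:critic}, also remain to be studied.

\appendix
\section*{Appendix}
Appendices~\ref{app:second} and~\ref{app:higher} prove the one-step estimates.
Appendix~\ref{app:main} treats the fixed points and the counterexamples, and
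Appendix~\ref{app:entropy} proves the entropy and critic bounds.
Appendix~\ref{app:aux} records the standard facts that we use.

\section{Proof of Lemma~\ref{lem:second}}\label{app:second}
We first show in Lemma~\ref{lem:quantile} that quantiles are Lipschitz in the
density. This bounds the second differences of the worst-case value from above, and
convexity bounds them from below.

By Lemmas~\ref{lem:holder}(a) and~\ref{lem:flat} and uniform approximation, we may
assume that $v$ is Lipschitz and has null level sets. Let $\mathcal P$ be the
convex set of densities with values in $[p_-,p_+]$. For $p\in\mathcal P$, the
distribution function of $v$ is continuous and strictly increasing on
$[\min v,\max v]$. Write $\tau_p:[0,1]\to[\min v,\max v]$ for its inverse.

\begin{lemma}\label{lem:quantile}
For $p,p'\in\mathcal P$ and $0<t\leq1$,
$|\tau_p(t)-\tau_{p'}(t)|\leq\sqrt{\dX}\,(p_+/p_-)^2[v]_1\|p-p'\|_\infty$.
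\end{lemma}
\begin{proof}
We may assume $t<1$ and $\tau:=\tau_p(t)<\tau':=\tau_{p'}(t)$. Then
\[
p_-|\{\tau<v<\tau'\}|\leq\int_{\{v<\tau'\}}(p-p')=\int_{\{v>\tau'\}}(p'-p)
\leq\frac{\min\{t,1-t\}}{p_-}\|p-p'\|_\infty .
\]
Changing one coordinate at a time gives the Cheeger-type inequality
$\iint|g(y)-g(y')|\,dy\,dy'\leq\sqrt{\dX}\int|\nabla g|$ for Lipschitz $g$.
Applied to $v$ clipped to $[\tau,\tau']$, it yields
\[
2(\tau'-\tau)\,t(1-t)/p_+^2\leq\sqrt{\dX}\,[v]_1|\{\tau<v<\tau'\}| .
\]
Combine the two displays, using $2t(1-t)\geq\min\{t,1-t\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:second}]
Let $R(p)$ be the worst-case expectation of $v$ with center $p$. Define the lower
tail means
\[
L_t(p)=\frac1t\int_0^t\tau_p(s)\,ds
=\max_u\Bigl[u-\frac1t\int(u-v)_+p\Bigr],\qquad0<t\leq1,
\]
where the maximum is attained at $u=\tau_p(t)$ \citep{Rockafellar2000}.

If $\omega$ is the nonincreasing rearrangement of $w$ under $p$, the
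Hardy--Littlewood inequality gives $\int vwp\geq\int_0^1\tau_p\omega$. Equality
holds for $w=\omega\circ\tau_p^{-1}\circ v$, which has the same law as $\omega$.
Hence $R(p)$ is the infimum of $\int_0^1\tau_p\omega$ over nonincreasing probability
densities $\omega$ on $(0,1)$ with $\int_0^1f(\omega)\leq\rho$. Each such $\omega$
is a mixture of the densities $t^{-1}\mathbf 1_{(0,t)}$. This gives the Kusuoka
representation
\begin{equation}\label{eq:kusuoka}
R(p)=\inf_{\mu\in\mathcal M}\int L_t(p)\,\mu(dt),
\end{equation}
where $\mathcal M$ is a set of probability measures on $(0,1]$ that does not depend
on $p$.

Inserting the maximizer for each center into the formula for the other gives
\begin{equation}\label{eq:sandwich}
\frac1t\int(\tau_p(t)-v)_+(p-p')\leq L_t(p')-L_t(p)
\leq\frac1t\int(\tau_{p'}(t)-v)_+(p-p').
\end{equation}
Both integrands vanish outside a common set of measure at most $t/p_-$. By
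\eqref{eq:kusuoka},
\begin{equation}\label{eq:lip}
|R(p)-R(p')|\leq2\|v\|_\infty\|p-p'\|_\infty/p_- ,
\end{equation}
which proves the $H^1$ bound.

By Lemma~\ref{lem:quantile}, the outer terms of \eqref{eq:sandwich} differ by at
most $C[v]_1\|p-p'\|_\infty^2$. Let $p=(p'+p'')/2$, and add \eqref{eq:sandwich} for
$p'$ and for $p''$. The left-hand terms cancel, so
\[
L_t(p')+L_t(p'')-2L_t(p)\leq C[v]_1\|p'-p''\|_\infty^2 .
\]
Integrating against a measure $\mu$ that is nearly optimal for $p$ gives the upper
bound in
\begin{equation}\label{eq:seconddiff}
0\leq R(p')+R(p'')-2R(p)\leq C[v]_1\|p'-p''\|_\infty^2 .
\end{equation}
For the lower bound, convexity of $f$ shows that the average of feasible laws for
$p'$ and $p''$ is feasible for $p$.

Take $p'=p_{z+h}$ and $p''=p_{z-h}$. Then $\|p'-p''\|_\infty\leq C|h|$ and
$\|p-p_z\|_\infty\leq C|h|^2$. By \eqref{eq:lip} and \eqref{eq:seconddiff},
\[
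|F_v(z+h)+F_v(z-h)-2F_v(z)|\leq C\|v\|_{H^1}|h|^2 .
\]
The interior mollifications of $F_v$ therefore have Hessians bounded by
$C\|v\|_{H^1}$. Passing to the limit proves the $H^2$ bound.
\end{proof}

\section{Proof of Lemma~\ref{lem:higher}}\label{app:higher}
Lemma~\ref{lem:layer} shows that a smooth function needs a layer of definite volume
to pass between two levels. Lemma~\ref{lem:curvature} turns this into a lower bound
on the dual curvature, and Lemma~\ref{lem:remainder} controls the dual at the
resulting scale. We then apply the implicit function theorem at that scale and
join the local estimates.

\begin{lemma}\label{lem:layer}
For $\beta>0$ and $a\in(0,1)$, there are $\iota\in(0,1)$ and $c>0$, depending only
on $a,\beta,\dX$, with the following property. If $g\in H^\beta(\X)$ satisfies
$[g]_\beta\leq K$, $|\{|g|\leq\iota\}|\geq a$, and $|\{|g|\geq1\}|\geq a$, then
\[
|\{\iota<|g|<1\}|\geq c\min\{1,K^{-1/\beta}\}.
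\]
\end{lemma}
\begin{proof}
Put $\ell=\lceil\beta\rceil-1$, $K_0=(16\dX/a)^\ell$, and $\iota=1/(2K_0+2)$. Divide
$\X$ into $N^{\dX}$ equal cubes, and call two cubes adjacent if they share a face.
By Taylor's theorem, we can choose $2\leq N\leq C\max\{1,K^{1/\beta}\}$ so that, on
each union of two adjacent cubes, $g$ is within $\iota$ of a polynomial of degree at
most $\ell$.

Call a cube \emph{low} if $|g|\leq\iota$ on at least a fraction $a/2$ of it. On the
union of a low cube and an adjacent cube, Lemma~\ref{lem:remez} gives
$|g|\leq2\iota K_0+\iota<1$. The hypotheses now show that the proportion of low
cubes lies in $[a/2,1-a]$.

We count boundary cubes by the canonical-path argument \citep{Jerrum1989}. Join
each low cube to each non-low cube by changing the coordinates in order. There are
at least $a^2N^{2\dX}/2$ such paths, and each adjacent pair lies on at most
$N^{\dX+1}$ of them. Each path contains an adjacent pair with one low and one
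non-low cube. Hence at least $a^2N^{\dX-1}/(4\dX)$ non-low cubes are adjacent to a
low one. On at least half of each of them, $\iota<|g|<1$. This set therefore has
measure at least $a^2/(8\dX N)$.
\end{proof}

For the rest of this appendix, $q,\sigma,\beta$ are as in Lemma~\ref{lem:higher};
in particular $\beta>1$. By homogeneity and Lemmas~\ref{lem:holder}(a)
and~\ref{lem:flat}, we may assume that $\|v\|_{H^\beta}\leq1$ and that $v$ has null
level sets. Write the divergence constraint as $\int\bar f(w)p\leq\varrho$, where
\[
\begin{array}{lllll}
\KL:&\bar f(w)=w\log w-w,&\varrho=\rho-1,&\phi(u)=e^u,&u_*=0,\\[2pt]
\Rk:&\bar f(w)=w^k/k,&\varrho=(1+\rho)/k,&\phi(u)=u_+^q/q,&u_*=1.
\end{array}
\]
In both cases $\phi'(u_*)=1$, and for $w\geq0$,
\begin{equation}\label{eq:fenchel}
uw\leq\bar f(w)+\phi(u),\qquad\text{with equality at }w=\phi'(u).
\end{equation}
Fix $z_0\in\Z$ and put $p=p_{z_0}$. No constant below depends on $z_0$ or $v$.

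\begin{lemma}\label{lem:curvature}
There are $\tau\in\mathbb R$ and $0<\eta\leq2/\rho$ such that $U=(\tau-v)/\eta$
satisfies
\begin{equation}\label{eq:kkt}
\int\phi'(U)p=1,\qquad\int\bar f(\phi'(U))p=\varrho .
\end{equation}
Define
\[
A=\int\phi''(U)p,\qquad m=\frac1A\int U\phi''(U)p,\qquad W=U-m,\qquad
\kappa=\int W^2\phi''(U)p .
\]
Then $A\asymp1$, $0\leq m\leq1+\rho$, $\int[\phi(U)+(1+|U|)\phi'(U)]\leq C$, and
$\kappa\geq c\,\eta^{1/\beta}$.
\end{lemma}
\begin{proof}
Consider normalized weights proportional to $e^{-v/\eta}$ for KL, and to
$(\tau-v)_+^{q-1}$ for $\Rk$. Their divergence is continuous in the parameter and
tends to zero as the parameter tends to infinity. It tends to infinity as
$\eta\downarrow0$ or $\tau\downarrow\min v$, respectively, because the weighted law
then concentrates on sets whose $p$-mass tends to zero. Some parameter therefore
gives \eqref{eq:kkt}. Given the first equation, the second is equivalent to
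$\int U\phi'(U)p=u_*+\rho$. Hence $\min U\leq u_*$ and $\max U\geq u_*+\rho$, so
$\eta\leq2/\rho$. The integral bound follows from these two moment identities,
$p\geq p_-$, and $|u|e^u\leq1$ for $u\leq0$.

For KL, $A=1$ and $m=\rho$. For $\Rk$, the Cauchy--Schwarz and Jensen inequalities
give $(1+\rho)^{-1}\leq A/(q-1)\leq1$, and direct calculation gives $m=(q-1)/A$ and
$\kappa=(q-1)(1+\rho-m)$. In both cases,
\[
\max\{u_*,\,u_*+\rho-\kappa\}\leq m\leq u_*+\rho .
\]

Since $\eta\leq2/\rho$, it suffices to prove the last claim when $\kappa$ is below a
small constant. Suppose $\kappa\leq\rho/2$, and put $g=4W/\rho$. On $\{|g|<1\}$ we
have $u_*+\rho/4\leq U\leq u_*+5\rho/4$. There $\phi''(U)\asymp1$ and
$\phi'(U)\geq\phi'(u_*+\rho/4)>1$. Since $\int\phi'(U)p=1$, the complement
$\{|g|\geq1\}$ has measure at least some constant $a>0$.

For any $\iota\in(0,1)$ with $\kappa\leq A(\iota\rho/4)^2/2$, Chebyshev's inequality
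gives $\int_{\{|g|\leq\iota\}}\phi''(U)p\geq A/2$. After decreasing $a$, by an
amount that does not depend on $\iota$, this implies $|\{|g|\leq\iota\}|\geq a$.
Take $\iota$ from Lemma~\ref{lem:layer} for this $a$. For small $\kappa$, that lemma
applies with $K=4/(\rho\eta)$, and
\[
\kappa\geq c\,\iota^2|\{\iota<|g|<1\}|\geq c\,\eta^{1/\beta}.\qedhere
\]
\end{proof}

We now fix the scales. Choose a constant $c_1>0$ such that
$c_1\eta^{1/\beta}\leq\min\{1,\kappa\}$, let $C_0=2+\rho$, and put
\[
h=c_1\eta^{1/\beta},\qquad\delta=\frac{h^{1/(q-2)}}{4C_0},\qquad
s=h\delta,\qquad\lambda=\sqrt{h/\kappa}.
\]
All four numbers lie in $(0,1]$. The definition of $\beta$ gives
\begin{equation}\label{eq:balance}
\eta s\delta\asymp s^\sigma,\qquad\text{and hence}\qquad
\eta\asymp hs^{\sigma-2}\leq s^{\sigma-2}.
\end{equation}
For $\xi$ in the unit disc of $\mathbb R^2$, define the following functions of $y$:
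\[
S_\xi=\sqrt h\,\xi_1+\lambda\xi_2W,\qquad
E_\xi=\delta^{-2}\bigl[\phi(U+\delta S_\xi)-\phi(U)-\delta S_\xi\phi'(U)\bigr].
\]

\begin{lemma}\label{lem:remainder}
$\int\|\xi\mapsto E_\xi(y)\|_{H^\sigma}\,dy\leq Ch$.
\end{lemma}
\begin{proof}
Put $\bar S=\sqrt h+\lambda|W|$ and $\epsilon=C_0\delta\leq1/4$. Then
$|S_\xi|\leq\bar S\leq C_0(1+|U|)$ and $\int\phi''(U)\bar S^2p\leq2h(A+1)$. It
suffices to prove, for each $y$, that
\begin{equation}\label{eq:pointwise}
\|\xi\mapsto E_\xi\|_{H^\sigma}\leq C\bigl[\phi''(U)\bar S^2+h\bigr].
\end{equation}
The function $E_\xi$ and its gradient vanish at $\xi=0$. Where $\phi$ is smooth, it
is therefore enough to bound the derivatives of orders
$2\leq j\leq\lceil\sigma\rceil$. These are at most
\begin{equation}\label{eq:deriv}
\delta^{j-2}\bar S^j|\phi^{(j)}(U+\delta S_\xi)| .
\end{equation}

Consider KL first. Since $v$ is Lipschitz, $U\geq\max U-1$ on a set of measure at
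least $c\eta^{\dX}$. As $\int e^Up=1$, we obtain
$\max U\leq C+\dX\log(1/\eta)\leq C/\delta$. If $U\geq-1/\delta$, then
$\delta\bar S\leq C$, and \eqref{eq:deriv} is at most $Ce^U\bar S^2$. If
$U<-1/\delta$, then $U+\delta S_\xi\leq(3U+1)/4$, and \eqref{eq:deriv} is at most
$Ce^{U/2}\leq Ce^{-1/(2\delta)}\leq Ch$.

For $\Rk$, we use $\delta\bar S\leq\epsilon(1+|U|)$. If $U\leq-2\epsilon$, then
$U+\delta S_\xi<0$ and $E_\xi=0$. If $U\geq2\epsilon$, then
$\delta\bar S\leq3U/4$, and \eqref{eq:deriv} is at most $CU^{q-2}\bar S^2$. If
$|U|<2\epsilon$, then $u=U/\delta$ and $\bar S$ are bounded, and homogeneity gives
\[
E_\xi=\delta^{q-2}\bigl[\phi(u+S_\xi)-\phi(u)-S_\xi\phi'(u)\bigr].
\]
The function $\phi$ belongs to $H^q\subseteq H^\sigma$ on bounded intervals, and
$\delta^{q-2}\leq h$. This proves \eqref{eq:pointwise} in every case.
\end{proof}

With Lemmas~\ref{lem:curvature} and~\ref{lem:remainder}, the rescaled dual problem
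is uniformly smooth and uniformly nondegenerate. This yields Lemma~\ref{lem:higher}.

\begin{proof}[Proof of Lemma~\ref{lem:higher}]
\emph{Step 1: the dual in local coordinates.}
Let $T(z)$ be the supremum of $\int Wwp_z$ over the weights $w$ that are feasible at
$z$. Then $F_v(z)=\tau-\eta m-\eta T(z)$. We have
\[
U+\delta S_\xi=m+\delta\sqrt h\,\xi_1+(1+\delta\lambda\xi_2)W .
\]
Integrating \eqref{eq:fenchel} with $u=U+\delta S_\xi$ gives
\[
T(z)\leq G(\xi,z):=
\frac{\varrho-m-\delta\sqrt h\,\xi_1+\int\phi(U+\delta S_\xi)p_z}{1+\delta\lambda\xi_2}.
\]
Equality holds whenever $\nabla_\xi G(\xi,z)=0$. Indeed, with
$w=\phi'(U+\delta S_\xi)$, the two equations say that $\int wp_z=1$ and
$\int Wwp_z=G(\xi,z)$. The equality case of \eqref{eq:fenchel} then gives
$\int\bar f(w)p_z=\varrho$, so $w$ is feasible.

\emph{Step 2: rescaling.}
Write $z=z_0+s\zeta$, where $\zeta$ ranges over the convex set on which
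$|\zeta|\leq1$ and $z\in\Z$. Put $g_\zeta=(p_z-p)/s$. For each $y$, the map
$\zeta\mapsto g_\zeta(y)$ vanishes at zero and has $H^\sigma$ norm at most $C$. Let
\[
\Lambda(\zeta)=\int\phi(U)g_\zeta,\qquad
T_0=\int W\phi'(U)p=\varrho-m+\int\phi(U)p,
\]
where the last equality follows from \eqref{eq:fenchel} and \eqref{eq:kkt}.
Substitute $\phi(U+\delta S_\xi)=\phi(U)+\delta S_\xi\phi'(U)+\delta^2E_\xi$ into
$G$. Since $\int S_\xi\phi'(U)p=\sqrt h\,\xi_1+\lambda\xi_2T_0$ and
$\delta^2=s\delta/h$, we get the exact identity
\begin{gather*}
G(\xi,z)=T_0+s\Lambda(\zeta)+s\delta N(\xi,\zeta),\\
N(\xi,\zeta)=\frac{h^{-1}\int E_\xi p_z+\int S_\xi\phi'(U)g_\zeta-\lambda\xi_2\Lambda(\zeta)}
{1+\delta\lambda\xi_2}.
\end{gather*}
The denominator is at least $7/8$. Lemmas~\ref{lem:curvature}
and~\ref{lem:remainder} therefore give $\|N\|_{H^\sigma}\leq C$, jointly in
$(\xi,\zeta)$. Since $\int W\phi''(U)p=0$ and $\lambda^2\kappa=h$,
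\[
\nabla_\xi N(0,0)=0,\qquad\nabla^2_\xi N(0,0)=\operatorname{diag}(A,1).
\]

\emph{Step 3: the implicit function.}
Because $\sigma>2$, the Hessian of $N$ has a uniform modulus of continuity. There
are thus constants $c_2,c_3>0$ such that, for $|\zeta|\leq c_3$, the map
\[
\xi\longmapsto\xi-\operatorname{diag}(A,1)^{-1}\nabla_\xi N(\xi,\zeta)
\]
is a $\frac12$-contraction of the disc $|\xi|\leq c_2$ into its interior. On this
disc, $(\nabla_\xi^2N)^{-1}$ is bounded. The fixed point $\xi(\zeta)$ satisfies
$\nabla\xi=-(\nabla_\xi^2N)^{-1}\nabla_\zeta\nabla_\xi N$. Repeated differentiation
gives $\|\xi(\cdot)\|_{H^{\sigma-1}}\leq C$. The critical value
$\bar N(\zeta)=N(\xi(\zeta),\zeta)$ has gradient
$(\nabla_\zeta N)(\xi(\zeta),\zeta)$, so $\|\bar N\|_{H^\sigma}\leq C$. By Step~1,
\begin{equation}\label{eq:local}
F_v(z)=\text{const}-\eta\int\phi(U)p_z-\eta s\delta\,\bar N\Bigl(\frac{z-z_0}s\Bigr),
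\qquad|z-z_0|\leq c_3s .
\end{equation}

\emph{Step 4: joining the local estimates.}
Write $\sigma=\ell+\vartheta$ with $\vartheta\in(0,1]$, so that $\ell\geq2$ and
$\vartheta\leq\sigma-2$. We now display the dependence of $s$ on $z_0$. By
\eqref{eq:balance} and \eqref{eq:local}, the derivatives of $F_v$ through order
$\ell$ are bounded, and
\begin{gather*}
|\nabla^\ell F_v(z_0)|\leq Cs(z_0)^\vartheta,\\
|\nabla^\ell F_v(z)-\nabla^\ell F_v(z_0)|\leq C|z-z_0|^\vartheta
\quad\text{if }|z-z_0|\leq c_3s(z_0).
\end{gather*}
Take any $z,z'\in\Z$. If $|z-z'|\leq c_3\max\{s(z),s(z')\}$, the second estimate
applies at one of the two points. Otherwise the first estimate bounds both
$|\nabla^\ell F_v(z)|$ and $|\nabla^\ell F_v(z')|$ by $C|z-z'|^\vartheta$. Hence
$\|F_v\|_{H^\sigma}\leq C$.
\end{proof}

\section{Proof of Theorems~\ref{thm:smooth} and~\ref{thm:sharp}}\label{app:main}
Theorem~\ref{thm:smooth} follows from the one-step estimates through a two-norm
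inequality of Doeblin--Fortet type. For Theorem~\ref{thm:sharp}, we construct
singular one-step values and embed them in smooth MDPs.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
In case (i), Lemma~\ref{lem:duals} gives $\|F_v\|_{H^1}\leq CB$ for every
$v\in C(\X;[0,B])$, which proves invariance of the ball.

For the other cases, note that $\|\max_aQ(\cdot,a)\|_{H^1}\leq\|Q\|_{H^1}$, and that
$\|\pi Q\|_{H^\beta}\leq C\|Q\|_{H^\beta}$ for $\beta\leq\alpha$. If $\sigma=2$,
apply Lemma~\ref{lem:second} and put $\beta=1$. If $\sigma>2$, apply
Lemma~\ref{lem:higher}, choosing $q=\sigma+1$ for KL. Since $\sigma<q$, we again
have $\beta<\sigma$. Lemma~\ref{lem:holder}(b) then gives, for $0\leq Q\leq B$,
\[
\|\B Q\|_{H^\sigma}\leq\|r\|_{H^\sigma}+C\|Q\|_{H^\beta}
\leq\|r\|_{H^\sigma}+\tfrac12\|Q\|_{H^\sigma}+C'B .
\]
Thus $\mathcal H(\sigma,M)$ is invariant when $M\geq2(\|r\|_{H^\sigma}+C'B)$. In all
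cases, the iterates $\B^j0$ stay in the ball and converge uniformly to the fixed
point. Lemma~\ref{lem:holder}(a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We use smooth positive densities $p_t$ that are affine in $t\in[-t_0,t_0]$, with
$t_0$ small. Write $F(t)$ for the worst-case expectation of $v$ with center $p_t$.
Given $v\in C^\infty(\X)$, take
\[
r(x,a)=v(x)-\min v,\qquad p_{(x,a)}=p_{t(a)},\qquad t(a)=t_0(2a_1-1).
\]
Substitution in the Bellman equations shows that $Q^\pi$ and $Q^\star$ both have the
form $v(x)+\gamma F(t(a))+\text{const}$. For (i)--(iii), it is therefore enough to
make $F$ singular. We use the following test. A function that vanishes on one side
of zero is $o(|t|^j)$ if it is $C^j$, and is $O(|t|^\sigma)$ if it belongs to
$H^\sigma$.

\emph{Case (i).}
Mix two smooth positive densities concentrated near $0$ and near $(1,\ldots,1)$.
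Since $0<\rho<\sqrt{\dX}$, we can parametrize the mixture so that
$\int|y|p_t=\rho+t$. Let $v(y)=\sum_iy_i\geq|y|$. For $t\leq0$ the point mass at zero
is feasible, so $F(t)=0$. For $t>0$ we have $F(t)\geq t$, because $|y|$ is
$1$-Lipschitz. Hence $F$ is not $C^1$.

\emph{Cases (ii) and (iii).}
For TV, put $q=1$ and $b=1-\rho$. For $\Rk$, put $q=k/(k-1)$ and
$b=(1+\rho)^{-1/(k-1)}$. For $v(y)=g(y_1)$, define
\[
\Phi_g(u,t)=u-\Bigl(b^{-1}\int(u-g(y_1))_+^qp_t\Bigr)^{1/q},\qquad
\Psi_g(t)=\sup_u\Phi_g(u,t).
\]
The function $\Phi_g$ is concave in $u$. By Lemma~\ref{lem:duals}, $F=\Psi_g$ for
$\Rk$, and $F=\rho\min g+b\Psi_g$ for TV.

We first build a regular reference example. We seek $b_1\in(0,1)$ and a smooth $g_0$
that is negative on $[0,b_1)$, equals $y_1-b_1$ on a neighborhood of $[b_1,1]$, and
satisfies $\partial_u\Phi_{g_0}(0,0)=0$ when $p_0=1$. For TV, take $b_1=b$ and
$g_0=y_1-b$. For $\Rk$, the last condition reads
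\[
\frac{\int_0^1(-g_0)_+^q}{\bigl(\int_0^1(-g_0)_+^{q-1}\bigr)^k}=1+\rho .
\]
Fix $b_1\in(b,1)$. The ratio is close to $b_1^{1-k}<1+\rho$ if $g_0\geq-1$ with
equality on most of $[0,b_1)$. It is arbitrarily large if $g_0$ has a narrow, deep
well. Some convex combination of two such functions gives equality.

Choose $b_2\in(b_1,1)$ and $p_t=1+t\psi(y_1)$, where $\psi$ is smooth, has mean
zero, and equals one on $[0,b_2]$. For $u$ near zero,
\[
\Phi_{g_0}(u,t)=u-\Bigl(\frac{1+t}b\Bigr)^{1/q}\Gamma(u),\qquad
\Gamma(u)=\Bigl(\int_0^1(u-g_0)_+^q\Bigr)^{1/q}.
\]
Because $g_0$ is linear near its only zero, $\Gamma$ is smooth near zero, and
$\Gamma'(0)>0$. Also $\Gamma''(0)>0$. For $q=1$ it equals one. For $q>1$ it is a
positive multiple of $I_qI_{q-2}-I_{q-1}^2$, where $I_j=\int_0^{b_1}|g_0|^j$, and the
Cauchy--Schwarz inequality is strict here. For small $t$, the maximizer $u(t)$ is
therefore unique and smooth, with $u(0)=0$ and $u'(0)<0$. The function $\Psi_{g_0}$
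is smooth, and concavity gives
\begin{equation}\label{eq:growth}
\Phi_{g_0}(u,t)\leq\Psi_{g_0}(t)-c\min\{1,(u-u(t))^2\}\qquad\text{for all }u .
\end{equation}

Now add a plateau at level zero. Let $g=\chi g_0$, where $\chi$ is smooth and
$[0,1]$-valued, equals one on $[0,b_2]$, and vanishes on an interval. Then
$\Phi_g\leq\Phi_{g_0}$, with equality for $u\leq0$, and
$\Phi_g\leq\Phi_{g_0}-cu^q$ for small $u>0$. For $t\geq0$ we have $u(t)\leq0$, so
$\Psi_g(t)=\Psi_{g_0}(t)$. For small $t<0$, use \eqref{eq:growth} where
$|u-u(t)|\geq u(t)/2$, and use the loss $cu^q$ elsewhere. This gives
\[
\Psi_{g_0}(t)-\Psi_g(t)\geq c|t|^{\max\{2,q\}} .
\]
Applying the test to $\Psi_{g_0}-\Psi_g$ proves (ii) and (iii).

\emph{Case (iv).}
Keep $b$ for $\Rk$, and put $b=e^{-\rho}$ for KL. Take $p_t=1+t\psi(y_1)$ as above,
with $b_2>b$. Let $v=(y_1-b)_+^\beta$ with $\beta\geq1$. We claim that, for small
$|t|$,
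\begin{equation}\label{eq:plateau}
F(t)=0\quad(t\geq0),\qquad F(t)\geq c|t|^{\beta+1}\quad(t<0).
\end{equation}
For $t\geq0$, conditioning $p_t$ on $\{y_1\leq b\}$ is feasible, so $F(t)=0$. For
$t<0$, put $u=c'|t|^\beta$ with $c'$ small. Both $\int e^{-v/u}p_t$ and
$\int_{\{v<u\}}p_t$ are at most $b(1-|t|)+Cu^{1/\beta}\leq b(1-|t|/2)$. Evaluating
the dual at $u$ gives $F(t)\geq-u\log(1-|t|/2)$ for KL, and
$F(t)\geq u[1-(1-|t|/2)^{1/q}]$ for $\Rk$. This proves \eqref{eq:plateau}.

Take $\beta=1$, so that $F$ is not $C^2$ near zero. The maximum over actions can
produce this $v$ from smooth data. Let $t_*$ maximize $F$ on $[-t_0,t_0]$. Choose a
smooth $t(a_1)\in[-t_0,t_0]$ that equals $a_1-\frac14$ near $\frac14$ and equals
$t_*$ on $[\frac12,1]$. Choose a smooth $\chi(a_1)\in[0,1]$ that vanishes on
$[0,\frac12]$ and has $\chi(1)=1$. Set
\[
r(x,a)=1+\chi(a_1)(x_1-b),\qquad p_{(x,a)}=p_{t(a_1)} .
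\]
Then $\max_a[r(x,a)+\gamma F(t(a_1))]=v(x)+1+\gamma F(t_*)$. Consequently
$Q^\star=r+\gamma F(t(a_1))+\text{const}$, which is not $C^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:entropy} and Corollary~\ref{cor:critic}}\label{app:entropy}
We cover the dual objectives, as functions of both the dual parameter and $z$, and
then maximize. Lemma~\ref{lem:tensor} does the counting for $W_1$, TV, and $\chi^2$.
The lower bounds perturb the examples of Appendix~\ref{app:main}.

\begin{lemma}\label{lem:tensor}
Fix $q\in\{1,2\}$ and $K_0>0$. Let $\mathcal G_q$ consist of the functions
$G(u,z)=\int\Theta(u,y)p_z(y)\,dy$ on $[0,1]\times\Z$, where $(p_z)$ satisfies
Assumption~\ref{ass:kernel} and
\[
\Theta(u,y)=P_y(u)+\int_{[0,1]}(u-t)_+^q\,\nu_y(dt).
\]
Here $P_y$ is a polynomial of degree at most $q$. Its coefficients and the total
variation of $\nu_y$ are at most $K(y)$, where $\int K\leq K_0$. Then
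$\log\mathcal N(\epsilon,\mathcal G_q)=\tO(\epsilon^{-\max\{d/\alpha,1/(q+1)\}})$.
\end{lemma}
\begin{proof}
Let $\Pi_j$ denote continuous piecewise polynomial interpolation of degree $q$, at
equispaced nodes, on the $2^j$ dyadic intervals. Put $\Pi_{-1}=0$. The Lagrange
basis $(e_{ji})_i$ has $q2^j+1$ elements, and $\sum_i|e_{ji}|\leq C$. The operator
$\Pi_j$ reproduces $(\cdot-t)_+^q$ except on one interval, where the error is
$O(2^{-jq})$. Thus $(\Pi_j-\Pi_{j-1})(\cdot-t)_+^q$ has $O(1)$ nonzero coefficients
in this basis, each of size $O(2^{-jq})$. Integrating over $t$ and $y$ gives
\[
G(u,z)=\sum_{j\geq0}\sum_ie_{ji}(u)g_{ji}(z),\qquad
\sum_i\|g_{ji}\|_{H^\alpha}\leq C2^{-jq}.
\]
Put $J=\lceil\log_2(1/\epsilon)\rceil$ and $\epsilon'=\epsilon/J$. Discard the levels
$j>J$ and the coefficients of norm at most $\epsilon'$. Approximate the remaining
coefficients uniformly within $\epsilon'$. The total error is $O(\epsilon)$.

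Group the remaining coefficients by $j$ and by the integer $l\geq0$ with
$2^l\epsilon'<\|g_{ji}\|_{H^\alpha}\leq2^{l+1}\epsilon'$. Since
$2^l\leq C/\epsilon'$, there are $O(J^2)$ groups. Each has size at most
\[
C\min\{2^j,\,2^{-jq}/(2^l\epsilon')\}\leq C(2^l\epsilon')^{-1/(q+1)}.
\]
By Lemma~\ref{lem:holder}(c), the index and the approximation of one member can be
specified with $C(J+2^{ld/\alpha})$ bits. For $1\leq2^l\leq C/\epsilon'$, the product
of these two bounds is at most $CJ(\epsilon')^{-\max\{d/\alpha,1/(q+1)\}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Scalars such as $\min v$ can be specified within $\epsilon$ by $O(\log(1/\epsilon))$
bits, so we treat them as known.

\emph{Upper bounds for $W_1$ and TV.}
The map $u\mapsto v^u(y)$ is bounded and concave, with slopes in $[0,\sqrt{\dX}]$.
After rescaling the range of $u$, both this map and $(u-v(y))_+$ have the form in
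Lemma~\ref{lem:tensor} with $q=1$. Maximizing over $u$ does not increase uniform
errors.

\emph{Upper bound for $\chi^2$.}
Let $u_0=\min_zF_v(z)$ and $G(u,z)=(1+\rho)\int(u-v)_+^2p_z$, so that
$F_v=\max_u(u-\sqrt G)$. At a point $z$ where $F_v(z)=u_0$, we have
$G(u,z)\geq(u-u_0)^2$ for all $u\geq u_0$. Comparing densities gives
\begin{equation}\label{eq:chilower}
G(u,z)\geq(p_-/p_+)(u-u_0)^2\qquad\text{for all }z\text{ and }u\geq u_0 .
\end{equation}
On the other hand, a maximizer $u$ at any $z$ satisfies $u\geq F_v(z)\geq u_0$ and
$G(u,z)\leq(u-u_0)^2$.

Consider the $O(\log(1/\epsilon))$ blocks $[u_0+\lambda,u_0+2\lambda]$ with
$\lambda=2^i\epsilon\leq2B(1+\rho)/\rho$ and $i\geq0$. Keep those that contain a
maximizer for some $z$. Within $\epsilon$, $F_v$ is the larger of $u_0$ and the
maximum of the dual over the kept blocks. On such a block, write
$u=u_0+\lambda(1+u')$ and $v'=(v-u_0)/\lambda-1$. Then
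\[
\lambda^{-2}G=(1+\rho)\int(u'-v')_+^2p_z,\qquad \int(-v')_+^2\leq4/p_- ,
\]
where the inequality uses the maximizer in the block. Where $v'<0$, the function
$(u'-v')_+^2$ is a polynomial in $u'\in[0,1]$. Hence $\lambda^{-2}G\in\mathcal G_2$
with a fixed $K_0$. By \eqref{eq:chilower}, $\lambda^{-2}G\geq p_-/p_+$, and the
square root is Lipschitz on that range. Apply Lemma~\ref{lem:tensor} to each kept
block.

\emph{Upper bound for KL.}
Again let $u_0=\min_zF_v(z)$. Put $G(\lambda,z)=\int e^{\lambda(u_0-v)}p_z$ and
$Z(\lambda)=\int e^{\lambda(u_0-v)}$. Then
\[
F_v(z)-u_0=\sup_{\lambda>0}\Omega(\lambda,z),\qquad
\Omega=-\lambda^{-1}(\rho+\log G).
\]
At a point where $F_v=u_0$, we have $G\geq e^{-\rho}$ for all $\lambda>0$. Hence
$G\geq e^{-\rho}p_-/p_+$ everywhere, and $\Omega\leq C\epsilon$ for
$\lambda>1/\epsilon$. Moreover, $\Omega\leq0$ if $\lambda\leq\rho/B$ or
$Z(\lambda)>1/p_-$. The function $Z$ is convex, with $Z(0)=1\leq1/p_-$.

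Let $\Lambda$ be the largest integer power of $1+\epsilon$ in
$[\rho/(2B),1/\epsilon]$ with $Z(\Lambda)\leq1/p_-$. It can be specified with
$O(\log(1/\epsilon))$ bits. If there is no such power, then
$0\leq F_v-u_0\leq C\epsilon$. Otherwise, every $\lambda\leq1/\epsilon$ with
$\Omega>0$ lies in $[\rho/B,(1+\epsilon)\Lambda]$. Dividing such a $\lambda$ by
$(1+\epsilon)^2$ lowers $\Omega$ by at most $3B\epsilon$, because
$-\lambda^{-1}\log G$ is nonincreasing. Thus, within $C\epsilon$, $F_v-u_0$ is the
positive part of the maximum of $\Omega$ over $I=[\rho/(4B),\Lambda/(1+\epsilon)]$.
On $I$, $\Omega$ is a Lipschitz function of $G$, so it remains to cover $G$.

The map $\lambda\mapsto G(\lambda,\cdot)$ is entire with values in the complexified
space $H^\alpha$. Its norm is at most $\Sigma/p_-$ on the strip
$0\leq\operatorname{Re}\lambda\leq\Lambda$. Cover $I$ by $O(\log(1/\epsilon))$ discs
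with real centers whose doubles lie in the strip. On each disc, Cauchy's estimates
show that $O(\log(1/\epsilon))$ Taylor terms give accuracy $\epsilon$, and that the
normalized coefficients are bounded in $H^\alpha$. By Lemma~\ref{lem:holder}(c), all
of them can be specified with $\tO(\epsilon^{-d/\alpha})$ bits.

\emph{The lower bound $\epsilon^{-d/\alpha}$.}
Take $1/p_-$, $p_+$, and $\Sigma$ large enough to admit the densities of
Appendix~\ref{app:main}. A fixed affine rescaling puts the functions $v$ below into
$[0,B]$. For each $D$, that appendix provides $v$ and an affine family $p_t$ for
which $F$ is nonconstant. For TV and $\chi^2$, take $g_0$, since
$\Psi_{g_0}'(0)<0$. The function $F$ is convex, by \eqref{eq:seconddiff} or by the
$W_1$ dual. Hence $|F(t)-F(t')|\geq c|t-t'|$ on some interval. Substitute $t=t(z)$,
where $t(\cdot)$ ranges over a small $H^\alpha$ ball around the midpoint of this
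interval, and apply Lemma~\ref{lem:holder}(c).

\emph{The lower bound $\epsilon^{-1/(q+1)}$.}
Here $q=1$ for $W_1$ and TV, and $q=2$ for $\chi^2$. Let $t$ be an affine function of
one coordinate of $z$, with range $[-t_0,t_0]$. Fix a smooth $\omega\geq0$ that is
supported in $[-1,1]$ and equals one on $[-\frac12,\frac12]$. For small $h$, take
increasing points $u_1,\ldots,u_N$ with spacing $2h$ and $N\asymp1/h$, in a fixed
interval specified below. For $e\in\{0,1\}^N$ and a small constant $c_0$, put
\[
\Delta_e(u)=c_0h^{q+1}\sum_{i=1}^Ne_i\,\omega\bigl((u-u_i)/h\bigr).
\]
It suffices to construct $2^N$ members of $\mathcal F_D$ at mutual distance at least
$ch^{q+1}$.

For TV and $\chi^2$, use $g_0$ and $u(t)$ from Appendix~\ref{app:main}. Place the
$u_i$ near zero, and choose $t_i$ with $u(t_i)=u_i$. Near $b_1$, replace $g_0$ by the
inverse of the increasing function $u\mapsto b_1+u+\Delta_e^{(q)}(u)/q!$, and call
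the result $g_e$. Its minimum is unchanged, and
$|\{g_e\leq u\}|=|\{g_0\leq u\}|+\Delta_e^{(q)}(u)/q!$. Integrating $q$ times gives
\[
\int(u-g_e)_+^qp_t=\int(u-g_0)_+^qp_t+(1+t)\Delta_e(u).
\]
Hence $\Phi_{g_e}\leq\Phi_{g_0}$, and $\Psi_{g_e}(t_i)=\Psi_{g_0}(t_i)$ if $e_i=0$.
If $e_i=1$, the objective drops by at least $ch^{q+1}$ on $|u-u_i|\leq h/2$. Outside
this interval, \eqref{eq:growth} gives a loss of at least $ch^2$. Thus
$\Psi_{g_e}(t_i)\leq\Psi_{g_0}(t_i)-ch^{q+1}$, as required.

For $W_1$, use the family with $\int|y|p_t=\rho+t$. For $t\geq0$, let $u(t)$ solve
$\int(|y|-u)_+p_t=\rho$. This function is continuous, with $u(0)=0<u(t_0)$. If
$v(y)=g(|y|)$ with $g$ smooth, convex, and increasing, then
\[
F(t)=\int g\bigl(\min\{|y|,u(t)\}\bigr)p_t .
\]
Radial projection onto the ball of radius $u(t)$ proves the inequality $\leq$. For
the reverse inequality, replace $g$ beyond $u(t)$ by its tangent line. This gives a
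$g'(u(t))$-Lipschitz minorant of $v$, whose mean can drop by at most $g'(u(t))\rho$.
Now take $g_e(u)=u^2+\Delta_e(u)$, with $u_i=u(t_i)\in[u(t_0)/2,u(t_0)]$. Let $i$ be
the first index at which $e$ and $e'$ differ. Then $g_e-g_{e'}$ has one sign on
$[0,u_i]$ and magnitude $c_0h^2$ at $u_i$. The set $\{|y|\geq u_i\}$ has
$p_{t_i}$-mass at least $\rho/\sqrt{\dX}$. The two values at $t_i$ therefore differ
by at least $ch^2$.
\end{proof}

The corollary now follows from the oracle argument of \citet[Lemma~B.1]{Huang2026},
which is short for a finite class.

\begin{proof}[Proof of Corollary~\ref{cor:critic}]
Put $m_Q=\mathbb E[Y_1(Q)\mid Z_1=\cdot\,]$, $a(Q)=\|Q-m_Q\|_{L^2(\mu)}^2$, and
$b(Q,O)=\|O-m_Q\|_{L^2(\mu)}^2$. Each summand in \eqref{eq:critic} is bounded by
$B^2$, has mean $a-b$, and has second moment at most $8B^2(a+b)$. By Bernstein's
inequality and a union bound, with probability at least $1-1/n$ every empirical
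mean is within $(a+b)/2+\Delta$ of $a-b$, where
$\Delta=CB^2\log(2n|\mathcal Q|^2)/n$. On this event, for every
$\bar Q\in\mathcal Q$,
\[
a(\widehat Q)\leq3a(\bar Q)+3\min_{O\in\mathcal Q}b(\widehat Q,O)+4\Delta .
\]
Both $\B\widehat Q$ and the fixed point of $\B$ belong to $r+\gamma\mathcal F_D$.
Choose $O$ and $\bar Q$ within $\epsilon$ of them, respectively. Then
$\|\bar Q-\B\bar Q\|_\infty\leq2\epsilon$, and
\[
\|\widehat Q-\B\widehat Q\|_{L^2(\mu)}^2\leq C(\epsilon^2+\mathrm{Bias}^2+\Delta).
\]
The exceptional event contributes at most $B^2/n$ to the expectation.
Theorem~\ref{thm:entropy} gives $\Delta=\tO(\epsilon^2)$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}
Parts (a) and (b) of the first lemma are standard consequences of the
Arzel\`a--Ascoli theorem. Part (c) is due to \citet{Kolmogorov1959}.

\begin{lemma}[H\"older balls]\label{lem:holder}
The following statements hold on a cube of dimension $d$.
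\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Closed balls of $H^\sigma$ are closed under uniform convergence.
\item For $0<\beta<\sigma$ and $\epsilon>0$,
$\|g\|_{H^\beta}\leq\epsilon\|g\|_{H^\sigma}+C_\epsilon\|g\|_\infty$.
\item The $H^\alpha$ ball of radius $M$ has metric entropy at most
$C(M/\epsilon)^{d/\alpha}$ for $\epsilon\leq M$, and at least
$c(M/\epsilon)^{d/\alpha}$ for $\epsilon\leq cM$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Remez inequality; \citealp{Brudnyi1973}]\label{lem:remez}
Let $\Omega\subset\mathbb R^{\dX}$ be a convex body, and let $E\subseteq\Omega$ have
positive measure. Every polynomial $P$ of degree at most $\ell$ satisfies
$\sup_\Omega|P|\leq(4\dX|\Omega|/|E|)^\ell\sup_E|P|$.
\end{lemma}

\begin{lemma}[Removing flat pieces]\label{lem:flat}
If $v$ is Lipschitz on $\X$, then for all but countably many $\epsilon$, every level
set of $v(y)+\epsilon y_1$ is null.
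\end{lemma}
\begin{proof}
The sets $\{\partial_1v=-\epsilon\}$ are disjoint, so all but countably many are
null. The gradient of a Lipschitz function vanishes almost everywhere on each of
its level sets.
\end{proof}

\end{document}
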